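\documentclass[11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\U}{U}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fm}{\mathfrak{m}}

\title[Dependence of two random partitions]{A sharp bound on the dependence of two random partitions arising from Bessel-type integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

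\begin{document}
\begin{abstract}
In 2018, He proved a power series identity for Bessel-type unitary integrals. It shows that restricting a Plancherel-type random representation of $\U(m+n)$ to $\U(m)\times\U(n)$ gives two asymptotically independent partitions when the coupling constant is $1$. The mutual information of these partitions is determined here for all values of the parameters, up to an error $O(\sqrt{\log N}(\log\log N)^{3/2})$, where $N=m+n$. Its supremum is $(\frac1{72}+o(1))\log N$. This is achieved by equal blocks at the Gross--Witten--Wadia transition, where the joint law is asymptotically singular to every product measure.
\end{abstract}
\maketitle

\section{Introduction}
A power series identity conjectured by Lehner, Wettig, Guhr and Wei \cite{LWGW08} was proved by He \cite{He18}, who also read it as a branching rule for a random representation of the unitary group. The branching produces two random partitions, and the last result of \cite{He18} is that they become independent for large groups. That result is obtained at coupling constant $1$. This paper finds the extent to which independence can fail at other couplings.

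Fix integers $m,n\geq1$ and $s\geq0$ and a real number $\theta>0$, and let $N=m+n$. Write $h(\lambda)$ for the product of the hook lengths of $\lambda$. Choose a partition $\lambda$ with at most $N$ parts with probability proportional to
\begin{equation*}
\frac{\theta^{|\lambda|}}{h(\lambda)h(\lambda+(s^N))}.
\end{equation*}
Restrict the irreducible representation $V_\lambda$ of $\U(N)$ to $\U(m)\times\U(n)$, and choose $(\mu,\nu)$ with probability proportional to the dimension of the isotypic component of $V_\mu\otimes V_\nu$. Let $Q$ be the law of $(\mu,\nu)$, with marginals $Q_1$ and $Q_2$.

For $\theta=1$, and $m,n,s\to\infty$ with converging ratios, $Q$ converges to a product of two Poissonized Plancherel measures \cite[Proposition 4]{He18}. In general $\sqrt\theta$ is the coupling constant in the Bessel-type integral. For $s=0$, the weights above sum to the Gross--Witten--Wadia integral $\int_{\U(N)}\exp(\sqrt\theta\tr(U+U^{-1}))dU$, which has a phase transition at $\theta=N^2/4$ \cite{GW80,W80}.

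For a joint law $\kappa$ with marginals $\kappa_1,\kappa_2$, let $I(\kappa)=\KL(\kappa\,\|\,\kappa_1\otimes\kappa_2)$ be its mutual information. Logarithms are natural and $\log^+=\max(\log,0)$. Let
\begin{equation*}
\delta=\frac{s+1}{N}+\left|\frac{m-n}{N}\right|^3+\left|\frac{4\theta}{N^2}-1\right|^{3/2},\qquad \cE=\sqrt{\log N}\,(\log\log N)^{3/2}.
\end{equation*}

The main theorem gives the mutual information uniformly in all four parameters.
\begin{theorem}
\label{thm: information}
There are absolute constants $C$ and $N_0$ such that for all $m,n\geq1$ with $N\geq N_0$, all integers $s\geq0$ and all $\theta>0$,
\begin{equation*}
\left|I(Q)-\frac1{72}\log^+\frac1\delta\right|\leq C\cE.
\end{equation*}
\end{theorem}

Since $\delta\geq1/N$, this gives an upper bound together with an example which matches it.
\begin{corollary}
The supremum of $I(Q)$ over all $m,n,s,\theta$ with $m+n=N$ is $\frac1{72}\log N+O(\cE)$. It is attained, up to this error, at $m=\lfloor N/2\rfloor$, $s=0$ and $\theta=N^2/4$.
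\end{corollary}

In this example no independent pair approximates $(\mu,\nu)$, whatever its marginals are.
\begin{theorem}
\label{thm: singular}
Let $N\to\infty$ with $\log(1/\delta)/\cE\to\infty$, for instance with $m=n$, $s=0$ and $\theta=n^2$. Then the total variation distance from $Q$ to the set of all product measures tends to $1$.
\end{theorem}

When $\delta$ is bounded below, Theorem \ref{thm: information} says only that $I(Q)=O(\cE)$, so it does not contain the limit theorem of \cite{He18}.

The proof of Theorem \ref{thm: information} uses He's identity to view $Q$ as a log-gas with two kinds of particles on a half-line. Their interaction is split according to the distance $r$ from the origin. At scales roughly between $\delta N$ and $N$ the fluctuations are close to a Gaussian process which is stationary in $\log r$, and which carries information $\frac1{72}$ per unit length. The other scales contribute only to the error. A variational principle then transfers the mutual information from the Gaussian process to $Q$.

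The log-gas is a lattice version of the Cauchy two-matrix model of Bertola, Gekhtman and Szmigielski \cite{BGS09}. For Laguerre weights, they found the local limit at the point where the two spectra touch \cite{BGS14}. Macroscopic central limit theorems were proved for restrictions of random representations by Bufetov and Gorin \cite{BG18}, and for lattice gases with several kinds of particles, under an off-criticality assumption, by Borot, Gorin and Guionnet \cite{BGG26}. The logarithm in Theorem \ref{thm: information} comes from a critical regime, and it requires a growing number of mesoscopic scales to be controlled at once.

Several tools are taken from earlier work. The loop equations are of the kind introduced by Nekrasov \cite{N16} and used for lattice gases in \cite{BGG17}. Loop equations were combined with Stein's method in \cite{LLW19}. The comparison of couplings in Section \ref{sec: proof} adapts the shadow construction of Eckstein and Nutz \cite{EN22}.

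\section{The Particle System}
\label{sec: particles}
This section introduces particle coordinates and collects the exact identities that will be needed. Throughout, $N$ is large, the positive constants $C,c$ and all implied constants are absolute, and
\begin{equation*}
L=\log N,\qquad \sigma=\sqrt{\log L},\qquad R=L^{10},\qquad \Lambda=R^{10}.
\end{equation*}
Thus $\cE=\sigma^3\sqrt L$.

Let $\xi_i=\mu_i+m-i+\frac{s+1}2$ for $i\leq m$ and $\eta_j=\nu_j+n-j+\frac{s+1}2$ for $j\leq n$. These points lie in $\mathbb X=\{k+\frac{s+1}2: k=0,1,\dotsc\}$. Let $w(k+\frac{s+1}2)=\theta^k/(k!(k+s)!)$, and write $\Delta$ for the Vandermonde determinant. Since $|\lambda|=|\mu|+|\nu|$, the hook length formula puts He's identity in the following form.

\begin{proposition}[{\cite[Corollary 1]{He18}}]
The probability $Q(\xi,\eta)$ is proportional to
\begin{equation}
\label{eq: gas}
\frac{\Delta(\xi)^2\Delta(\eta)^2}{\prod_{i,j}(\xi_i+\eta_j)}\prod_iw(\xi_i)\prod_jw(\eta_j).
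\end{equation}
\end{proposition}

In particular, $Q$ has finite moments and finite entropy. Define
\begin{equation*}
a(z)=\prod_i\frac{\xi_i+\frac12-z}{\xi_i-\frac12-z},\qquad b(z)=\prod_j\frac{\eta_j+\frac12+z}{\eta_j-\frac12+z},\qquad \phi(z)=z^2-\frac{s^2}4,
\end{equation*}
and
\begin{equation*}
(u_1,u_2,u_3)=\left(\phi a,\frac\theta{ab},\phi b\right),\qquad (u_1^*,u_2^*,u_3^*)=\left(\phi ab,\frac\theta a,\frac\theta b\right).
\end{equation*}
Note that $u_1^*=bu_1$ and $u_2^*=bu_2$. Exchanging $(\xi,m)$ with $(\eta,n)$ and $z$ with $-z$ interchanges $a$ with $b$, $u_1$ with $u_3$, and $u_2^*$ with $u_3^*$. Statements about $\xi$ will be applied to $\eta$ through this symmetry.

The function $\log a(z)$ is the integral of $1/(x-z)$ over the union of the intervals $[\xi_i-\frac12,\xi_i+\frac12]$, which is a subset of $[0,\infty)$. Hence, in the upper half-plane,
\begin{equation}
\label{eq: args}
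0\leq\im\log a(z)\leq\pi-\arg z,\qquad -\arg z\leq\im\log b(z)\leq0.
\end{equation}
Expand in partial fractions, with $x$ running over $\mathbb X-\frac12$:
\begin{equation}
\label{eq: fractions}
a(z)=1+\sum_x\frac{p_x}{x-z},\qquad \frac1{a(z)}=1-\sum_x\frac{q_x}{x-z}.
\end{equation}
Here $p_x=\prod_{j\neq i}(\xi_j-\xi_i+1)/(\xi_j-\xi_i)$ if $x=\xi_i-\frac12$, and $q_x=\prod_{j\neq i}(\xi_j-\xi_i-1)/(\xi_j-\xi_i)$ if $x=\xi_i+\frac12$. The other coefficients vanish, and all are non-negative. Comparing expansions at infinity gives $\sum p_x=\sum q_x=m$ and, for real $t$,
\begin{equation}
\label{eq: moments}
\begin{gathered}
\sum xp_x+\frac{m^2}2=\sum\xi_i=\sum xq_x-\frac{m^2}2,\\
\sum(\xi_i-t)^2+\frac m{12}=\sum(x-t)^2p_x+m\sum(x-t)p_x+\frac{m^3}3.
\end{gathered}
\end{equation}

For $x>s/2$, let $\xi^x$ be obtained from $\xi$ by moving a particle from $x+\frac12$ to $x-\frac12$. This is a bijection from $\{p_x>0\}$ to $\{q_x>0\}$, and $q_x(\xi^x)=1/p_x(\xi)$. By \eqref{eq: gas}, $Q(\xi^x,\eta)/Q(\xi,\eta)=p_x(\xi)^2\phi(x)b(x)/\theta$. Therefore
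\begin{equation}
\label{eq: balance}
Q(\xi,\eta)\,\phi(x)p_x(\xi)=Q(\xi^x,\eta)\,\frac{\theta q_x(\xi^x)}{b(x)}.
\end{equation}
At $x=s/2$, both $\phi(x)$ and $q_x$ vanish.

\begin{lemma}
\label{lemma: loop}
There are real numbers $\alpha\leq1$ and $\beta$ such that
\begin{align*}
T(z)&:=\E[u_1+u_2+u_3]=2z^2+(n-m)z+\theta\alpha,\\
T^*(z)&:=\E[u_1^*+u_2^*+u_3^*]=z^2+(n-m)z+\theta\beta,
\end{align*}
and
\begin{equation}
\label{eq: alpha beta}
\beta-\alpha=1-\frac{N^2}{4\theta}+\frac{(m-n)^2+s^2}{4\theta}.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq: fractions}, both expectations are meromorphic. At $x>s/2$ the residue of $u_1+u_2$ is $-\phi(x)p_x+\theta q_x/b(x)$, which has mean zero given $\eta$ by \eqref{eq: balance}. The same holds after multiplication by $b$. Poles at $x<-s/2$ cancel by symmetry, and $\phi$ removes those at $\pm s/2$. So $T$ and $T^*$ are entire. They are $O_{N,s,\theta}(|z|^2)$ on the circles $|z|\in\mathbb X$, so they are quadratic.

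Along the imaginary axis, $a=1-m/z-a_2/z^2+\dotsb$ and $b=1+n/z-b_2/z^2+\dotsb$, where $a_2=\sum xp_x\geq0$ and similarly $b_2\geq0$. Dominated convergence gives the stated polynomials, with
\begin{equation*}
\theta\alpha=\theta-\frac{s^2}2-\E(a_2+b_2),\qquad \theta\beta=2\theta-mn-\frac{s^2}4-\E(a_2+b_2).\qedhere
\end{equation*}
\end{proof}

\begin{lemma}
\label{lemma: a priori}
Let $\tau=\sqrt{\theta+s^2/4}$. Then $\E[\sum\xi_i\mid\eta]\leq N\tau+N^2$ and $\E\sum(\xi_i-\tau)^2\leq N^2\tau+N^3$.
\end{lemma}
\begin{proof}
Fix $\eta$, and let $t$ be the mean of the probability measure $\E[p_x\mid\eta]/m$. Then $\E[q_x\mid\eta]/m$ has mean $t+m$. Note that $1\leq b(x)\leq1+n/x$ for $x>0$. Summing \eqref{eq: balance} shows that the first measure has second moment at most $\tau^2$, so $t\leq\tau$. Dividing \eqref{eq: balance} by $x$ before summing, and using Jensen's inequality, gives
\begin{equation*}
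t\geq\frac{s^2}{4t}+\frac\theta{t+m+n}\geq\frac{\tau^2}{t+N}.
\end{equation*}
Thus $t\geq\tau-N/2$, and $\E[\sum(x-\tau)^2p_x\mid\eta]\leq 2m\tau(\tau-t)\leq mN\tau$. Both claims now follow from \eqref{eq: moments}.
\end{proof}

Let $\cH=L^2((0,\infty),dr/r)$, with norm $|\cdot|$. The \emph{length} of a subset of $(0,\infty)$ will mean its measure under $dr/r$. Let $e_x(r)=e^{-x/r}$, and define random elements of $\cH$ by
\begin{equation*}
X=\sum_ie_{\xi_i}-\E\sum_ie_{\xi_i},\qquad Y=\sum_je_{\eta_j}-\E\sum_je_{\eta_j}.
\end{equation*}
Frullani's integral gives
\begin{equation}
\label{eq: frullani}
\langle e_x-e_\tau,e_y-e_\tau\rangle=\log\frac{(x+\tau)(y+\tau)}{2\tau(x+y)}.
\end{equation}
The next lemma is the Gibbs variational principle for $Q$.

\begin{lemma}
\label{lemma: gibbs}
For every coupling $\kappa$ of $Q_1$ and $Q_2$,
\begin{equation*}
I(Q)-\E_Q\langle X,Y\rangle\leq I(\kappa)-\E_\kappa\langle X,Y\rangle.
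\end{equation*}
\end{lemma}
\begin{proof}
By \eqref{eq: gas} and \eqref{eq: frullani}, $\log(Q/Q_1Q_2)=\langle X,Y\rangle+f_1(\xi)+f_2(\eta)$ with $f_1,f_2$ integrable. So the right side equals $\KL(\kappa\,\|\,Q)+\E f_1+\E f_2$.
\end{proof}

This disposes of the case $\tau\geq N^4$, in which $\delta\geq1$. Indeed, \eqref{eq: frullani} gives $|e_x-e_\tau|^2\leq C(x-\tau)^2\tau^{-2}\log\tau$ for $x\geq\frac12$. By Lemma \ref{lemma: a priori}, $\E|X|^2$ and $\E|Y|^2$ are then at most $CN^3\tau^{-1}\log\tau\leq C$. Taking $\kappa=Q_1\otimes Q_2$ shows that $I(Q)\leq C$. From now on, assume that $\tau<N^4$. Then
\begin{equation}
\label{eq: range}
s\leq2N^4,\qquad\theta\leq N^8,\qquad \E\Big[\sum\xi_i\;\Big|\;\eta\Big]\leq2N^5.
\end{equation}

\section{Concentration of Linear Statistics}
\label{sec: concentration}
In this section, smooth linear statistics are shown to fluctuate by $O(\sigma)$ at every scale. The reason is that a change in one kind of particle moves the mean counting function of the other by at most about half as much.

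Write $\|U\|_p$ for the $L^p$ norm of the random variable $|U|$, and let $\|U\|_\psi=\sup_{p\geq1}\|U\|_p/\sqrt p$. Define
\begin{equation*}
G(z)=\sum_i\frac1{\xi_i-z}-\E\sum_i\frac1{\xi_i-z},\qquad \widetilde G(z)=\sum_j\frac1{\eta_j+z}-\E\sum_j\frac1{\eta_j+z}.
\end{equation*}

\begin{proposition}
\label{prop: concentration}
If $\pi/8\leq|\arg z|\leq\pi$, then $\|G(z)\|_\psi\leq C\sigma/|z|$.
\end{proposition}
\begin{proof}
Given $\eta$, the points $\xi_i$ form the orthogonal polynomial ensemble with weight $v_\eta(x)=w(x)/\prod_j(x+\eta_j)$. For a general weight $v$, this ensemble is determinantal. Its kernel $K=K_m^v$ is the projection in $\ell^2(\mathbb X)$ onto $\sqrt v$ times the polynomials of degree less than $m$. The covariance of $\sum f(\xi_i)$ and $\sum g(\xi_i)$ is
\begin{equation}
\label{eq: covariance}
\frac12\sum_{x,y}(f(x)-f(y))\overline{(g(x)-g(y))}K(x,y)^2,
\end{equation}
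which for $f=g$ is the squared Hilbert--Schmidt norm of $(1-K)fK$.

First, take $f(x)=1/(x-z)$, as in \cite{BD16}. Then $(1-K)fK$ has rank at most one, because it kills the polynomials vanishing at $z$. So the variance is at most $\sup|f|^2\leq C/|z|^2$, whatever the weight. Applied to the weights $v_\eta e^{t\re f}$ and $v_\eta e^{t\im f}$, this bounds the second derivatives of the logarithmic moment generating functions for all real $t$. Hence
\begin{equation}
\label{eq: conditional}
\|G(z)-\E[G(z)\mid\eta]\|_\psi\leq C/|z|.
\end{equation}

Let $M_\xi(x)=\sum_ix/(x+\xi_i)$ and $D_1=\sup_{x>0}|M_\xi(x)-\E[M_\xi(x)\mid\eta]|$. By \eqref{eq: conditional} and Cauchy's formula, the supremum over one dyadic interval has $\psi$-norm $O(1)$, and $O(L)$ such intervals cover $[1/N,N^6]$. For $x<1/N$, $0\leq M_\xi(x)\leq2$. For $x>N^6$, $0\leq m-M_\xi(x)\leq m-M_\xi(N^6)$, and the last variable has conditional mean at most $1$ by \eqref{eq: range}. The maximal inequality for sub-Gaussian variables gives $\|D_1\|_\psi\leq C\sigma$. Define $M_\eta$ and $D_2$ symmetrically.

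Next, let $H^v(x)=\sum_{y\leq x}K_m^v(y,y)$. If $v'/v$ is non-decreasing and of polynomial growth, then $H^{v'}\leq H^v$. This follows by differentiating along the weights $v^{1-t}(v')^t$ and using \eqref{eq: covariance}. Also, for an integer $p\geq0$, the projections $K_m^v$ and $K_m^{x^{2p}v}$ are both dominated by $K_{m+p}^v$, and the differences have trace $p$. Thus $H^{x^{2p}v}\geq H^v-p$.

If $\sup|M_\eta-M_{\eta'}|\leq2p$, then $x^{2p}v_\eta/v_{\eta'}$ is non-decreasing, since its logarithmic derivative is $(2p-M_\eta+M_{\eta'})/x$. Therefore $H^{v_{\eta'}}\geq H^{x^{2p}v_\eta}\geq H^{v_\eta}-p$, and the same holds with $\eta$ and $\eta'$ exchanged. Integration by parts gives
\begin{equation}
\label{eq: contraction}
\Big|\E\Big[\sum f(\xi_i)\,\Big|\,\eta\Big]-\E\Big[\sum f(\xi_i)\,\Big|\,\eta'\Big]\Big|\leq\Big(\frac12\sup|M_\eta-M_{\eta'}|+1\Big)\int_0^\infty|f'|.
\end{equation}

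Finally, let $(\xi',\eta')$ be an independent copy of $(\xi,\eta)$, and let $d_1=\sup|M_\xi-M_{\xi'}|$ and $d_2=\sup|M_\eta-M_{\eta'}|$. Both are at most $N$. The function $y\mapsto x/(x+y)$ has total variation $1$, so \eqref{eq: contraction} gives
\begin{equation*}
d_1\leq D_1+D_1'+\tfrac12d_2+1,\qquad d_2\leq D_2+D_2'+\tfrac12d_1+1.
\end{equation*}
Adding these shows that $\|d_2\|_\psi\leq C\sigma$. Now apply \eqref{eq: contraction} to $f(x)=1/(x-z)$ and average over $\eta'$ to obtain $\|\E[G(z)\mid\eta]\|_\psi\leq C\sigma/|z|$. Together with \eqref{eq: conditional}, this proves the claim.
\end{proof}

Let $\Gamma$ be the positively oriented boundary of the sector $|\arg z|<\pi/4$, and write $\oint f$ for $\frac1{2\pi i}\int_\Gamma f(z)dz$. For $f(z)=(z/r)e^{-z/r}$ or $f(z)=e^{-z/r}-r/(r+z)$, the residue theorem gives
\begin{equation}
\label{eq: cauchy}
\sum f(\xi_i)-\E\sum f(\xi_i)=-\oint fG.
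\end{equation}
The centered statistic belonging to $r/(r+z)$ is $rG(-r)$. Hence, for all $r>0$,
\begin{equation}
\label{eq: X bound}
\|X(r)\|_\psi+\|r\partial_rX(r)\|_\psi\leq C\sigma.
\end{equation}

Let $\hat a=\exp\E\log a$ and $\hat b=\exp\E\log b$. These also satisfy \eqref{eq: args}. Define $\hat u_i$ and $\hat u_i^*$ by substituting $\hat a,\hat b$ for $a,b$. Suppose that $\pi/4\leq|\arg z|\leq3\pi/4$ and $|z|\geq R$. Then $\log(a/\hat a)=\int_{-1/2}^{1/2}G(z+t)dt$, and by Cauchy's estimate this differs from $G(z)$ by $O(\sigma/|z|^2)$ in $\psi$-norm. Exponentiating gives, for $j,k\in\{-1,0,1\}$,
\begin{equation}
\label{eq: linearize}
\left\|\frac{a^jb^k}{\hat a^j\hat b^k}-1-jG-k\widetilde G\right\|_2\leq\frac{C\sigma^2}{|z|^2}.
\end{equation}

\section{Critical and Frozen Scales}
\label{sec: scales}
In this section, the scales are sorted by comparing the monomials of $T$ and $T^*$, and the fluctuations are described at each kind of scale.

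Let $S(z)=\theta^{1/3}z^{4/3}$ and $S^*(z)=\theta^{2/3}z^{2/3}$. Put $y=r/\sqrt\theta$ and $d=|m-n|/\sqrt\theta$. On $|z|=r$, the three terms of $T/S$ and the three terms of $T^*/S^*$ have moduli
\begin{equation}
\label{eq: six}
2y^{2/3},\quad dy^{-1/3},\quad|\alpha|y^{-4/3},\qquad y^{4/3},\quad dy^{1/3},\quad|\beta|y^{-2/3}.
\end{equation}
Call $r\in[\Lambda(s+1),N^6]$ \emph{critical} if all six numbers are at most $1/\Lambda$. Call it \emph{frozen} if one of them is at least $\Lambda$ and at least $\Lambda$ times each of the others. In that case let $\fm(z)$ be the corresponding monomial of $T$ or $T^*$.

The critical scales form an interval $J$, possibly empty, whose length will be denoted by $\ell$. The frozen scales form at most six \emph{frozen intervals}, one for each monomial. The exponents in \eqref{eq: six} are distinct and non-zero, so the rest of $[\Lambda(s+1),N^6]$ has length $O(\log\Lambda)=O(\sigma^2)$.

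Let $\zeta=e^{2\pi i/3}$ and $\Omega_r=\{z: R^{-2}\leq|z|/r\leq R^2,\ \pi/4\leq\arg z\leq3\pi/4\}$.

\begin{lemma}
\label{lemma: roots}
If $r$ is critical, $z\in\Omega_r$ and $\arg z=\pi/4$, then
\begin{equation*}
\hat u_1/S=\zeta+O(1/R),\qquad\hat u_2/S=\zeta^{-1}+O(1/R).
\end{equation*}
If $r$ is frozen and $\fm$ is a monomial of $T$, then on $\Omega_r$ one of the three ratios $\hat u_i/\fm$ is $1+O(1/R)$ and the other two are $O(1/R)$. The index of the first depends only on the frozen interval. If $\fm$ is a monomial of $T^*$, the same holds for the $\hat u_i^*$.
\end{lemma}
\begin{proof}
On $\Omega_r$, $|z|\geq R^8(s+1)$, and the defining inequalities among the numbers \eqref{eq: six} still hold at $|z|$ with $R$ in place of $\Lambda$. Let $v_i=\hat u_i/S$, with elementary symmetric functions $E_1,E_2,E_3$. Then $E_3=\phi^2/z^4=1+O(1/R)$, and the numbers $\hat u_i^*/S^*$ are the numbers $\phi z^{-2}/v_i$ in another order. Let $t=T/S$, $t^*=T^*/S^*$ and $V=\max_i\max(|v_i|,|v_i|^{-1})$. By \eqref{eq: linearize},
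\begin{equation*}
E_1=t+O(V/R),\qquad E_2=t^*+O(V/R).
\end{equation*}
Cauchy's bound for the roots of a cubic and for their reciprocals gives $V\leq C(1+|E_1|+|E_2|)$. Hence $V\leq C(1+|t|+|t^*|)$.

If $r$ is critical, then $E_1,E_2=O(1/R)$, so the $v_i$ are the three cube roots of unity up to $O(1/R)$. On $\arg z=\pi/4$, \eqref{eq: args} places $\arg v_1$ in $[\pi/6,11\pi/12]$ and $\arg v_3$ in $[-\pi/12,\pi/6]$, up to $o(1)$. This identifies the roots.

If $\fm$ is a monomial of $T$, then $t=(1+O(1/R))\fm/S$ and $|t|\geq cR(1+|t^*|)$. The numbers $v_i/t$ are then the roots of a cubic
\begin{equation*}
v^3-(1+O(R^{-1}))v^2+O(R^{-2})v+O(R^{-3}),
\end{equation*}
which gives the claim. The index is constant by continuity. The last case is the same, with $\hat u_i^*/S^*$ in place of $v_i$.
\end{proof}

\begin{lemma}
\label{lemma: length}
The critical interval has length $\ell=\log^+(1/\delta)+O(\sigma^2)$.
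\end{lemma}
\begin{proof}
At a critical scale, $y\leq1/\Lambda$, the numbers $(s+1)/\sqrt\theta$ and $d^3$ are at most $y$, and $|\alpha|,|\beta|\leq y^{2/3}$. Then \eqref{eq: alpha beta} gives $|1-N^2/(4\theta)|\leq3y^{2/3}$, and so $\delta\leq Cy$. This shows that $\ell\leq\log^+(1/\delta)+C$.

For the lower bound, it may be assumed that $\delta\leq\Lambda^{-6}$. Then $\theta=(1+o(1))N^2/4$, $d^3\leq C\delta$ and $|\beta-\alpha|\leq C\delta^{2/3}$. It suffices to prove that $|\alpha|\leq\Lambda^3\delta^{4/3}$, because every scale with $\Lambda^4\delta\leq y\leq\Lambda^{-2}$ is then critical.

Suppose not, and take $r=\Lambda N\delta\geq\Lambda(s+1)$. At this scale $|\alpha|y^{-4/3}\geq c\Lambda^{5/3}$ and $|\beta|y^{-2/3}\leq|\alpha|y^{-2/3}+1$, while the other four numbers in \eqref{eq: six} are at most $1$. As $y\leq C\Lambda^{-5}$, the scale is frozen with $\fm=\theta\alpha$.

If the index in Lemma \ref{lemma: roots} were $3$, then $\hat b(re^{i\pi/4})$ would have argument $\pm\pi/2+o(1)$. If it were $1$, the same would hold for $\hat a(re^{3i\pi/4})$. Both contradict \eqref{eq: args}. So the index is $2$, and $1/(\hat a\hat b)=(1+o(1))\alpha$ at $z=re^{i\pi/4}$. By \eqref{eq: args} again, $\alpha>0$, and the arguments of $\hat a$ and $\hat b$ are at most $\pi/4+o(1)$ in absolute value. Using \eqref{eq: linearize},
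\begin{equation*}
\re\E\left[\frac1a+\frac1b\right]\geq\frac{1-o(1)}{\sqrt2}\left(\frac1{|\hat a|}+\frac1{|\hat b|}\right)\geq(\sqrt2-o(1))\sqrt\alpha.
\end{equation*}
On the other hand, Lemma \ref{lemma: loop} gives
\begin{equation*}
\E\left[\frac1a+\frac1b\right]=\frac{T^*-\phi\,\E[ab]}\theta=\alpha+O\left(y^{2/3}+\frac{y^2}\alpha\right)=\alpha+o(\sqrt\alpha).
\end{equation*}
These two statements are incompatible with $\alpha\leq1$.
\end{proof}

The fluctuations are found by a discrete integration by parts. Let $\omega$ be analytic in $\re z>0$, and suppose that it decays faster than any power at $0$ and $\infty$ in the sector $|\arg z|\leq\pi/4$. It may depend on $\eta$, provided the decay is uniform. The residue theorem and \eqref{eq: balance} give
\begin{equation}
\label{eq: flux}
\sum_{x>s/2}\omega(x)\phi(x)p_x=-\oint\omega u_1,\qquad\E\oint\omega(u_1+u_2)=0,
\end{equation}
and, for any bounded real function $F$,
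\begin{equation}
\label{eq: parts}
\E\left[F\oint\omega(u_1+u_2)\right]=\E\sum_{x>s/2}\omega(x)\phi(x)p_x\big(F(\xi^x,\eta)-F(\xi,\eta)\big).
\end{equation}
By the second part of \eqref{eq: flux}, the integrand on the left may be centered.

To localize at a critical or frozen scale $r$, let $\chi(z)=\exp(-(z/r+r/z)/R)$, and put $[z]=\max(|z|/r,r/|z|)$.

\begin{lemma}
\label{lemma: cutoff}
Suppose that on $\Gamma$ a function $f$ and two random functions $U,U_0$, with scalar or Hilbert space values, satisfy
\begin{equation*}
|f|\leq C[z]^{-1/2},\qquad\|U\|_2\leq N^C[z]^C,\qquad\|U_0\|_2\leq C\sigma/|z|,
\end{equation*}
and that $\|U-U_0\|_2\leq C\sigma^2/(R|z|)$ when $[z]\leq R^2$. Then
\begin{equation*}
\left\|\oint f\chi U-\oint fU_0\right\|_2=O(L^{-4}).
\end{equation*}
\end{lemma}
\begin{proof}
On $\Gamma$, $|\chi|\leq e^{-[z]/(2R)}$ and $|1-\chi|\leq2\min(1,[z]/R)$. On $[z]\leq R^2$, write $\chi U-U_0=\chi(U-U_0)+(\chi-1)U_0$. The two terms contribute $O(\sigma^2/R)$ and $O(\sigma R^{-1/2})$. On $[z]>R^2$, the term $U_0$ contributes $O(\sigma/R)$, and $\chi U$ contributes at most $N^{O(1)}e^{-R/4}$.
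\end{proof}

The crude bound on $\|U\|_2$ holds in every application below. This follows from \eqref{eq: range}, from the bounds $|a^{\pm1}|,|b^{\pm1}|\leq1+CN/|z|$ on $\Gamma$, and from the fact that $|\fm(r)|\geq r^2$ at a frozen scale and $S(r)\geq r^2$ at a critical one. Estimates on the lower ray of $\Gamma$ follow from those on the upper ray by conjugation.

\begin{proposition}
\label{prop: frozen}
On each frozen interval, either $\|r\partial_rX(r)\|_2\leq CL^{-2}$ for all $r$ or $\|r\partial_rY(r)\|_2\leq CL^{-2}$ for all $r$.
\end{proposition}
\begin{proof}
By symmetry, assume that the index in Lemma \ref{lemma: roots} is $1$ or $2$. Let $\iota=0$ if $\fm$ belongs to $T$ and $\iota=1$ if it belongs to $T^*$. Take
\begin{equation*}
f(z)=(z/r)e^{-z/r},\qquad\omega=f\chi b^\iota/\fm,\qquad F=r\partial_rX(r)=\sum f(\xi_i)-\E\sum f(\xi_i)
\end{equation*}
in \eqref{eq: parts}. Let $U$ be $b^\iota(u_1+u_2)/\fm$ minus its mean. By Lemma \ref{lemma: roots} and \eqref{eq: linearize}, Lemma \ref{lemma: cutoff} applies with $U_0=G+\iota\widetilde G$ if the index is $1$, and with $U_0=-G+(\iota-1)\widetilde G$ if it is $2$. Since $\widetilde G$ is analytic in the sector, $\oint f\widetilde G=0$. By \eqref{eq: cauchy}, the left side of \eqref{eq: parts} is $\pm\|F\|_2^2+O(L^{-4}\|F\|_2)$.

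Let $k(z)=f(z-\frac12)-f(z+\frac12)$, which is $O(1/|z|)$ on $\Gamma$. By \eqref{eq: flux}, the right side of \eqref{eq: parts} equals both $-\E\oint\omega ku_1$ and $\E\oint\omega ku_2$. Use the one for which $\hat b^\iota\hat u_i/\fm=O(1/R)$. Lemma \ref{lemma: cutoff} with $U_0=0$ shows that it is $O(L^{-4})$. Hence $\|F\|_2\leq CL^{-2}$.
\end{proof}

Define an operator on $\cH$ by
\begin{equation*}
(\cA f)(r)=\frac1{2\pi}\int_0^\infty\frac{\sqrt{rr'}}{r+r'}f(r')\frac{dr'}{r'}.
\end{equation*}
In the variable $\log r$ this is convolution with $\rho(t)=1/(4\pi\cosh(t/2))$, whose Fourier transform at $u$ is $1/(2\cosh\pi u)$. So $\cA$ is positive definite and has norm $\frac12$.

Divide $J$ into $\lceil L^2\rceil$ intervals of equal length, which is at most $6/L$. Let $\cV\subset\cH$ be the span of their indicators, with $\cV=0$ if $\ell=0$. Let $\Pi$ be the orthogonal projection onto $\cV$, and let $Z=(\Pi X,\Pi Y)$. For a function on $\cV\times\cV$, write $\nabla_1$ for the gradient in the first variable. Higher derivatives are measured in operator norm.

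\begin{proposition}
\label{prop: stein}
Let $F$ be a smooth real function on $\cV\times\cV$ which is bounded by $1$ together with its first two derivatives. Then for $r\in J$,
\begin{equation*}
\E[(X-\cA Y)(r)F(Z)]=\E[(\cA\nabla_1F(Z))(r)]+O(L^{-4}).
\end{equation*}
\end{proposition}
\begin{proof}
Let $g(z)=\pi^{-1/2}\int_0^ze^{v-z}v^{-1/2}dv$ and $f(z)=g(z/r)$. Then $|f|\leq C[z]^{-1/2}$ in the sector $|\arg z|\leq\pi/4$. As $g$ is a convolution, for $p,t>0$,
\begin{equation}
\label{eq: g}
\begin{gathered}
\int_0^\infty g(x)e^{-px}dx=\frac1{(1+p)\sqrt p},\\
\int_0^\infty\frac{g(x)}{x+t}dx=\int_0^\infty\frac{e^{-pt}\,dp}{(1+p)\sqrt p}=\pi e^t\erfc\sqrt t.
\end{gathered}
\end{equation}
Let $\Gamma_+$ be the ray $\arg z=\pi/4$, oriented outwards. Rotate the second integral of $g$ onto $\Gamma_+$ and continue $t$ through the upper half-plane to the negative axis, where $\erfc\sqrt t$ has real part $1$. This gives the first of the identities
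\begin{equation}
\label{eq: transforms}
\re\int_{\Gamma_+}fG\,dz=-\pi X(r),\qquad\int_{\Gamma_+}f\widetilde G\,dz=2\pi(\cA Y)(r).
\end{equation}
The second follows from \eqref{eq: g} with $p=r/r'$.

Take $\omega=f\chi/S$ in \eqref{eq: parts}, and let $U$ be $(u_1+u_2)/S$ minus its mean. By Lemma \ref{lemma: roots} and \eqref{eq: linearize}, Lemma \ref{lemma: cutoff} applies with
\begin{equation*}
U_0=\zeta G-\zeta^{-1}(G+\widetilde G)=i\sqrt3\,G+\tfrac12(1+i\sqrt3)\widetilde G
\end{equation*}
on $\Gamma_+$, and the conjugate values on the lower ray. By \eqref{eq: transforms},
\begin{equation*}
\oint fU_0=-\frac1\pi\im\int_{\Gamma_+}fU_0\,dz=\sqrt3\,(X-\cA Y)(r).
\end{equation*}
So the left side of \eqref{eq: parts} is $\sqrt3\,\E[(X-\cA Y)(r)F(Z)]+O(L^{-4})$.

For the right side, define functions of $r'$, vanishing outside $J$, by
\begin{equation*}
k_z(r')=2\sinh\left(\frac1{2r'}\right)e^{-z/r'},\qquad k_z^0(r')=\frac{e^{-z/r'}}{r'}.
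\end{equation*}
In the sector, $|k_z^0|\leq C/|z|$ and $|k_z-k_z^0|\leq C/(R|z|)$. Replacing $\xi$ by $\xi^x$ adds $\Pi k_x$ to $\Pi X$, so it changes $F(Z)$ by $\langle k_x,\nabla_1F(Z)\rangle+O(x^{-2})$. Since $\omega\phi p_x\geq0$, the remainders contribute at most $C|\E\oint\omega u_1z^{-2}|$. This is $O(L^{-4})$ by Lemma \ref{lemma: cutoff} with $U_0=0$.

Finally, $\sum\omega\phi p_xk_x=-\oint\omega u_1k_z$. Apply Lemma \ref{lemma: cutoff} with $U=k_zu_1/S$ and $U_0=\zeta^{\pm1}k_z^0$ on the two rays. Up to an error $O(L^{-4})$, the sum is the function on $J$ given by
\begin{equation*}
\frac{\im\zeta}\pi\int_0^\infty f(x)k_x^0(r')dx=\frac{\sqrt3}{2\pi}\frac{\sqrt{rr'}}{r+r'}.
\end{equation*}
Pairing with $\nabla_1F(Z)$ and dividing by $\sqrt3$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm: information}}
\label{sec: proof}
The theorem is proved by comparing $Q$ with a Gaussian law. First the mutual information of that law is computed, then $Z$ is shown to be close to it, and finally Lemma \ref{lemma: gibbs} is used to compare the two.

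Let $A=\Pi\cA\Pi$, acting on $\cV$. Let $\gamma$ be the law on $\cV\times\cV$ with density proportional to
\begin{equation*}
\exp\left(-\tfrac12\langle x,A^{-1}x\rangle-\tfrac12\langle y,A^{-1}y\rangle+\langle x,y\rangle\right).
\end{equation*}
In an eigenbasis of $A$ it splits into independent pairs, whose correlations are the eigenvalues of $A$. Both marginals are the centered Gaussian $\gamma_1$ with covariance $A(1-A^2)^{-1}$. This covariance has norm less than $1$ and trace $O(L)$, because $\tr A\leq\ell/(4\pi)$. The next lemma is a standard computation of Kac--Szeg\H o type \cite{K54}.

\begin{lemma}
\label{lemma: gaussian}
The law $\gamma$ satisfies $I(\gamma)=\ell/72+O(1)$ and $\E_\gamma\langle x,y\rangle\geq c\ell-C$.
\end{lemma}
\begin{proof}
Let $\cA_J$ be the compression of $\cA$ to $J$. Its Hilbert--Schmidt norm is $O(\sqrt L)$. Since $|\rho'|\leq\rho$, the Hilbert--Schmidt norm of $A-\cA_J$ is $O(1/\sqrt L)$. Both operators have norm at most $\frac12$, so $\tr A^{2k}=\tr\cA_J^{2k}+O(k4^{-k})$ for $k\geq1$.

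The trace of $\cA_J^{2k}$ is an integral over closed paths in $J$ with steps $t_1,\dotsc,t_{2k}$ and weight $\prod\rho(t_i)$. For fixed steps, the admissible starting points have length $\ell+O(\sum|t_i|)$. As $\int\rho=\frac12$ and $|t|\rho(t)$ is bounded,
\begin{equation*}
\tr A^{2k}=\frac\ell{2\pi}\int_{-\infty}^\infty\frac{du}{(2\cosh\pi u)^{2k}}+O(k4^{-k}).
\end{equation*}
The second claim follows because $\E_\gamma\langle x,y\rangle=\tr(A^2(1-A^2)^{-1})\geq\tr A^2$. Also,
\begin{equation*}
I(\gamma)=\sum_{k\geq1}\frac{\tr A^{2k}}{2k}=-\frac\ell{2\pi^2}\int_0^\infty\log\left(1-\frac1{4\cosh^2t}\right)dt+O(1).
\end{equation*}
For $0\leq\varphi<\pi/2$, the integral $-\int_0^\infty\log(1-\sin^2\varphi/\cosh^2t)dt$ equals $\varphi^2$, since its derivative is $\int_0^\infty\sin2\varphi\,(\cosh t+\cos2\varphi)^{-1}dt=2\varphi$. Taking $\varphi=\pi/6$ gives the constant $\frac1{72}$.
\end{proof}

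\begin{lemma}
\label{lemma: coupling}
There is a coupling of $(\xi,\eta)$ with a vector $(X_0,Y_0)$ of law $\gamma$ such that $\E|\Pi X-X_0|+\E|\Pi Y-Y_0|\leq C\sigma$.
\end{lemma}
\begin{proof}
By Kantorovich duality, it suffices to show that $|\E f(Z)-\E_\gamma f|\leq C\sigma$ for every $1$-Lipschitz $f$. Convolve $f$ with the centered Gaussian whose covariance is $L^{-2}$ times the identity. Since the dimension is $O(L^2)$, this changes $f$ by $O(1)$. The new function is $1$-Lipschitz and its second and third derivatives are $O(L^2)$.

Let $B(x,y)=(x-Ay,y-Ax)$, a symmetric operator with $B\geq\frac12$. The Ornstein--Uhlenbeck semigroup $P_t$ with generator $\tr((A\oplus A)\nabla^2)-\langle Bz,\nabla\rangle$ has invariant law $\gamma$, and $P_tf(z)$ is the mean of $f$ at $e^{-tB}z$ plus a Gaussian vector not depending on $z$. Hence $\Psi=\int_0^\infty(P_tf-\E_\gamma f)dt$ is $2$-Lipschitz, has second and third derivatives $O(L^2)$, and satisfies
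\begin{equation*}
f(z)-\E_\gamma f=\langle Bz,\nabla\Psi(z)\rangle-\tr((A\oplus A)\nabla^2\Psi(z)).
\end{equation*}

The normalized indicators $e$ form an orthonormal basis of $\cV$, and $\int e\,dr/r\leq1$. Apply Proposition \ref{prop: stein} to $\langle e,\nabla_1\Psi\rangle/(CL^2)$, integrate against $e(r)dr/r$ and sum over $e$. Do the same with $X$ and $Y$ exchanged. The errors add up to $O(1)$, so
\begin{equation*}
|\E f(Z)-\E_\gamma f|\leq C+2\,\E|\Pi\cA(1-\Pi)Y|+2\,\E|\Pi\cA(1-\Pi)X|.
\end{equation*}
By \eqref{eq: X bound}, $\|(Y-\Pi Y)(r)\|_2$ is $O(\sigma/L)$ on $J$ and $O(\sigma)$ elsewhere. If $r\in J$ is at logarithmic distance $t$ from the complement of $J$, it follows that $\|(\cA(1-\Pi)Y)(r)\|_2\leq C\sigma(L^{-1}+e^{-t/2})$. The square of this has integral $O(\sigma^2)$ over $J$. The term with $X$ is the same.
\end{proof}

By \eqref{eq: X bound} and Minkowski's inequality, $\Pi X$ and $\Pi Y$ have $\psi$-norm $O(\sigma\sqrt L)$, and so does any vector of law $\gamma_1$. Suppose that $x,y,x',y'$ are jointly distributed vectors with $\psi$-norm $O(\sigma\sqrt L)$, and that $\E|x-x'|+\E|y-y'|\leq C\sigma$. Then
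\begin{equation}
\label{eq: holder}
\E|\langle x,y\rangle-\langle x',y'\rangle|\leq C\cE.
\end{equation}
Indeed, with $p=\sigma^2$, H\"older's inequality gives
\begin{equation*}
\E[|x-x'|\,|y|]\leq\|x-x'\|_1^{1-2/p}\|x-x'\|_2^{2/p}\|y\|_p\leq C\sigma\cdot\sigma^2\sqrt L,
\end{equation*}
and $\E[|x'|\,|y-y'|]$ is bounded in the same way.

\begin{proof}[Proof of Theorem \ref{thm: information}]
By Lemmas \ref{lemma: length} and \ref{lemma: gaussian}, it remains to show that $I(Q)=I(\gamma)+O(\cE)$. Fix the coupling of Lemma \ref{lemma: coupling}. By \eqref{eq: holder},
\begin{equation}
\label{eq: energy}
\E_Q\langle\Pi X,\Pi Y\rangle=\E_\gamma\langle x,y\rangle+O(\cE).
\end{equation}

For the lower bound, sample $(\xi,\eta)$ from $Q$. Then sample $x$ from the conditional law of $X_0$ given $\xi$ and, independently, $y$ from that of $Y_0$ given $\eta$. The law $\kappa$ of $(x,y)$ has the same marginals as $\gamma$, and $I(\kappa)\leq I(Q)$ by the data processing inequality. By \eqref{eq: holder} and \eqref{eq: energy}, $\E_\kappa\langle x,y\rangle=\E_\gamma\langle x,y\rangle+O(\cE)$. The proof of Lemma \ref{lemma: gibbs} applies equally to $\gamma$, and gives
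\begin{equation*}
I(\gamma)\leq I(\kappa)+O(\cE)\leq I(Q)+O(\cE).
\end{equation*}

For the upper bound, the scales outside $J$ must be included. Let $\Pi'$ be the projection onto the span of the indicators of the frozen intervals. Let $X^\perp=(1-\Pi-\Pi')X$, and define $Y^\perp$ similarly. Then
\begin{equation}
\label{eq: remainder}
\int_0^\infty\|X^\perp(r)\|_2\|Y^\perp(r)\|_2\frac{dr}r\leq C\sigma^4.
\end{equation}
To see this, note that both factors are $O(\sigma)$ everywhere and $O(\sigma/L)$ on $J$, by \eqref{eq: X bound}. On each frozen interval one of them is $O(1/L)$, by Proposition \ref{prop: frozen}. The rest of $[(s+1)/(4L),N^6]$ has length $O(\sigma^2)$. The two tails contribute $O(1)$, because $|X(r)|\leq Ne^{-(s+1)/(2r)}$ and, by \eqref{eq: range}, $\|X(r)\|_2^2\leq2N^6/r$.

Let $c_1$ and $c_2$ be obtained by rounding the coordinates of $\Pi'X$ and $\Pi'Y$, in an orthonormal basis, to integers. These are lattice vectors in dimension at most six with second moment $O(\sigma^2L)$, so their entropies satisfy $\Ent(c_i)\leq C\sigma^2$. By \eqref{eq: remainder}, every coupling $\kappa$ of $Q_1$ and $Q_2$ satisfies
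\begin{equation}
\label{eq: split}
\E_\kappa\langle X,Y\rangle=\E_\kappa\langle\Pi X,\Pi Y\rangle+\E_\kappa\langle c_1,c_2\rangle+O(\sigma\sqrt L).
\end{equation}

Talagrand's inequality \cite{T96}, for a Gaussian $\gamma_1$ with covariance at most the identity, states that any law $\gamma'$ can be coupled to $\gamma_1$ with mean squared distance at most $2\KL(\gamma'\,\|\,\gamma_1)$. The law of $X_0$ given $c_1=v$ has density at most $1/Q(c_1=v)$ with respect to $\gamma_1$. Applying the inequality for each $v$ produces a vector $X_1$ of law $\gamma_1$, independent of $c_1$, with $\E|X_1-X_0|^2\leq2\Ent(c_1)$. Thus $\E|X_1-\Pi X|\leq C\sigma$. Construct $Y_1$ from $(\eta,Y_0)$ in the same way.

Now sample $(x,y)$ from $\gamma$ and, independently, $(c_1,c_2)$ from its law under $Q$. The pair $(x,c_1)$ has the law of $(X_1,c_1)$, so $\xi$ may be sampled from its conditional law given $X_1=x$ and $c_1$. Independently, sample $\eta$ given $Y_1=y$ and $c_2$. The law $\kappa$ of $(\xi,\eta)$ is a coupling of $Q_1$ and $Q_2$, and data processing gives
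\begin{equation*}
I(\kappa)\leq I(\gamma)+\Ent(c_1)\leq I(\gamma)+C\sigma^2.
\end{equation*}
The pair $(c_1,c_2)$ has the same law under $\kappa$ as under $Q$. So \eqref{eq: holder}, \eqref{eq: energy} and \eqref{eq: split} give $\E_\kappa\langle X,Y\rangle=\E_Q\langle X,Y\rangle+O(\cE)$. By Lemma \ref{lemma: gibbs}, $I(Q)\leq I(\gamma)+O(\cE)$.
\end{proof}

\section{Asymptotic Singularity}
Large mutual information does not by itself force the total variation distance to approach $1$. In this section, the statistic $W=\langle\Pi X,\Pi Y\rangle$ is used to separate $Q$ from every product measure.

\begin{proof}[Proof of Theorem \ref{thm: singular}]
Eventually $\delta<1$, so the assumption $\tau<N^4$ holds, and $\ell/\cE\to\infty$ by Lemma \ref{lemma: length}. By Lemma \ref{lemma: gaussian}, $W_0=\E_\gamma\langle x,y\rangle$ satisfies $W_0/\cE\to\infty$. The variance of $\langle x,y\rangle$ is $O(L)$ under both $\gamma$ and $\gamma_1\otimes\gamma_1$, and its mean under the latter is $0$. Apply \eqref{eq: holder} to the coupling of Lemma \ref{lemma: coupling}, and then to independent copies of $(\xi,X_0)$ and $(\eta,Y_0)$. This gives
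\begin{equation*}
\E_Q|W-W_0|\leq C\cE,\qquad\E_{Q_1\otimes Q_2}|W|\leq C\cE.
\end{equation*}
By Markov's inequality, the event $D=\{W\geq W_0/2\}$ has $Q(D)\geq1-\varepsilon$ and $(Q_1\otimes Q_2)(D)\leq\varepsilon$, where $\varepsilon=C\cE/W_0\to0$.

Let $P_1\otimes P_2$ be any product measure, and let $B_i$ be the set of partitions on which $P_i\leq\varepsilon^{-1/3}Q_i$. Then $Q_i(B_i)\geq1-\varepsilon^{1/3}$. The event $D\cap(B_1\times B_2)$ therefore has probability at least $1-\varepsilon-2\varepsilon^{1/3}$ under $Q$, and at most $\varepsilon^{1/3}$ under $P_1\otimes P_2$. These bounds do not depend on $P_1$ or $P_2$, which proves the theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BGS09} M. Bertola, M. Gekhtman and J. Szmigielski, \emph{The Cauchy two-matrix model}, Comm. Math. Phys. \textbf{287} (2009), 983--1014.

\bibitem{BGS14} M. Bertola, M. Gekhtman and J. Szmigielski, \emph{Cauchy--Laguerre two-matrix model and the Meijer-G random point field}, Comm. Math. Phys. \textbf{326} (2014), 111--144.

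\bibitem{BGG17} A. Borodin, V. Gorin and A. Guionnet, \emph{Gaussian asymptotics of discrete $\beta$-ensembles}, Publ. Math. Inst. Hautes \'Etudes Sci. \textbf{125} (2017), 1--78.

\bibitem{BGG26} G. Borot, V. Gorin and A. Guionnet, \emph{Macroscopic asymptotics in discrete beta-ensembles and random tilings}, arXiv:2601.16377 (2026).

\bibitem{BD16} J. Breuer and M. Duits, \emph{Universality of mesoscopic fluctuations for orthogonal polynomial ensembles}, Comm. Math. Phys. \textbf{342} (2016), 491--531.

\bibitem{BG18} A. Bufetov and V. Gorin, \emph{Fluctuations of particle systems determined by Schur generating functions}, Adv. Math. \textbf{338} (2018), 702--781.

\bibitem{EN22} S. Eckstein and M. Nutz, \emph{Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm}, SIAM J. Math. Anal. \textbf{54} (2022), 5922--5948.

\bibitem{GW80} D. J. Gross and E. Witten, \emph{Possible third-order phase transition in the large-$N$ lattice gauge theory}, Phys. Rev. D \textbf{21} (1980), 446--453.

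\bibitem{He18} J. He, \emph{A power series identity and Bessel-type integrals over unitary groups}, arXiv:1806.02441 (2018).

\bibitem{K54} M. Kac, \emph{Toeplitz matrices, translation kernels and a related problem in probability theory}, Duke Math. J. \textbf{21} (1954), 501--509.

\bibitem{LLW19} G. Lambert, M. Ledoux and C. Webb, \emph{Quantitative normal approximation of linear statistics of $\beta$-ensembles}, Ann. Probab. \textbf{47} (2019), 2619--2685.

\bibitem{LWGW08} C. Lehner, T. Wettig, T. Guhr and Y. Wei, \emph{Character expansion method for supergroups and extended superversions of the Leutwyler--Smilga and Berezin--Karpelevich integrals}, J. Math. Phys. \textbf{49} (2008), 063510.

\bibitem{N16} N. Nekrasov, \emph{BPS/CFT correspondence: non-perturbative Dyson--Schwinger equations and $qq$-characters}, J. High Energy Phys. (2016), no. 3, 181.

\bibitem{T96} M. Talagrand, \emph{Transportation cost for Gaussian and other product measures}, Geom. Funct. Anal. \textbf{6} (1996), 587--600.

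\bibitem{W80} S. R. Wadia, \emph{$N=\infty$ phase transition in a class of exactly soluble model lattice gauge theories}, Phys. Lett. B \textbf{93} (1980), 403--410.

\end{thebibliography}

\end{document}
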